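# A 3/2-power barrier for network-independent indirect projection in distributed constrained optimization, and an algorithm that avoids it

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the minimization of a sum of $L$-smooth, $\mu$-strongly convex costs over a common closed convex set. The network weights are fixed and doubly stochastic, but not necessarily symmetric. Liu, Cheng, Yu and Zheng handle the set by indirect projection: each agent projects the output of a linear network filter driven by the local gradient steps. We consider all algorithms of this form with a time-invariant, finite-memory filter and a gradient step-size of at most $1/L$. Suppose that $\kappa=L/\mu>1$ and that the algorithm converges on every network with the same coefficients. We prove that on asymmetric rings with spectral gap $1-\rho_0\to0$, it needs at least $(1-\rho_0)^{-3/2+o(1)}$ iterations per digit of accuracy, in the worst case over problems and bounded zero-sum initial states. The exponent $3/2$ is attained by an algorithm that needs only $O(\kappa/(1-\rho_0))$ iterations per digit without the constraint. Finally, we design a network-independent algorithm outside this class, with three stored vectors and two communication rounds per iteration, that needs $O(\kappa/(1-\rho_0))$ iterations per digit for every closed convex set.

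**Keywords** constrained optimization, distributed algorithm, indirect projection, lower bound, network-independent step-sizes

## 1 Introduction

In distributed optimization, agents minimize the sum of their private costs by exchanging messages with their neighbors. For smooth and strongly convex costs, linear convergence is well established [1, 2]. The rate depends on the condition number $\kappa=L/\mu$ and on the spectral gap $1-\rho_0$ of the weights. Since no agent observes this gap, network-independent step-sizes are desirable. They were obtained for symmetric weights in [3].

Later, linear convergence was extended to a common constraint set, and more generally to a common nonsmooth term [4–6]. For symmetric weights, the rate bounds in [5, 6] do not depend on this term, and $O(\kappa+1/(1-\rho_0))$ iterations per digit suffice. The negative result in [5] requires the agents to have different nonsmooth terms. These results suggest that a common constraint costs nothing.

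Less is known for asymmetric weights. The constrained algorithms in [7, 8] converge linearly with network-dependent step-sizes. Passivity arguments avoid spectral information for unconstrained continuous-time dynamics [9], and the adaptation of exact diffusion to complex spectra is raised as a research direction in [10]. The oracle lower bounds in [11, 12] concern unconstrained problems. They grow as $(1-\rho_0)^{-1/2}$ on fixed symmetric networks and as $(1-\rho_0)^{-1}$ on time-varying ones. For linear time-invariant algorithms on time-varying networks, [13] bounds the convergence factor below by $\max\{(\kappa-1)/(\kappa+1),\rho_0\}$.

Recently, Liu et al. [14] combined implicit gradient tracking with indirect projection in an algorithm called DCOAIGT, which stores two vectors per agent. Their analysis permits asymmetric weights but requires $2\kappa<3-\rho_0$. For a fixed $\kappa>1$, it therefore says nothing about poorly connected networks. They also tested a variant that mixes before projecting. We determine how far algorithms of this kind can go on such networks. The contributions are as follows.

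(1) We prove that the exponent of $1/(1-\rho_0)$ is at least $3/2$ for every network-independent indirect projection algorithm (Definition 1), however many vectors it stores, provided that $\kappa>1$. The exponent is attained. In particular, on an asymmetric ring with $M$ agents, one common constraint in $\mathbb R^7$ can raise the number of iterations per digit from $O(M^2)$ to $\Theta(M^3)$.

(2) We design a network-independent algorithm outside this class that restores the exponent $1$ for every closed convex set and every fixed doubly stochastic network with $\rho_0<1$.

The lower bound fits a problem to a prescribed rotating trajectory, an idea used for the heavy-ball method in [15]. The Lyapunov function in the upper bound is motivated by Zames–Falb multipliers [16].

Section 2 collects preliminaries. Section 3 states and proves the main results, Section 4 gives an example, and Section 5 concludes. The supporting lemmas are proved in Appendix A.

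## 2 Preliminaries

### 2.1 Notations

The Euclidean and spectral norms are denoted by $\|\cdot\|$, the projection onto $S_0$ by $P_{S_0}$, and the convex conjugate of $\psi$ by $\psi^*$. Local vectors $\mathbf x_1,\dots,\mathbf x_M\in\mathbb R^n$ are stacked into $\mathbf x$, on which $M\times M$ matrices act blockwise. We write $\mathbf J=\mathbf 1\mathbf 1^{\mathrm T}/M$ and $\mathbf x_\perp=\mathbf x-\mathbf J\mathbf x$. We identify $\mathbb C$ with $\mathbb R^2$.

### 2.2 Graph theory

A *network* is a nonnegative doubly stochastic matrix $\mathbf W$ with $\rho_0=\|\mathbf W-\mathbf J\|<1$. This includes all matrices allowed in [14]. Put
$$\mathbf Q=\tfrac12(\mathbf I-\mathbf W),\qquad \bar{\mathbf W}=\mathbf I-\mathbf Q,\qquad \varepsilon=\tfrac12(1-\rho_0),\qquad \|\mathbf x\|_Q^2=\langle\mathbf x,\mathbf Q\mathbf x\rangle .$$
Then $\bar{\mathbf W}$ is invertible and $\|\cdot\|_Q$ is a seminorm. From $\|\mathbf W\|\le1$ and the definition of $\rho_0$,
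$$\|\mathbf Q\mathbf x\|\le\|\mathbf x\|_Q\le\|\mathbf x\|,\qquad \|\mathbf x\|_Q^2\ge\varepsilon\|\mathbf x_\perp\|^2. \tag{1}$$

Fix positive weights $w_0,w_+,w_-$ with sum one and $w_+>w_-$. The *asymmetric ring* $\mathbf W_M$ is defined by
$$(\mathbf W_M\mathbf x)_j=w_0\mathbf x_j+w_+\mathbf x_{j+1}+w_-\mathbf x_{j-1},$$
with indices modulo $M$. Let $w(\zeta)=w_0+w_+e^{\zeta}+w_-e^{-\zeta}$. If $\theta$ is a multiple of $2\pi/M$, then $(e^{\mathrm ij\theta})_j$ is an eigenvector with eigenvalue $w(\mathrm i\theta)$. Since $\mathbf W_M$ is normal, $1-\rho_0=\Theta(M^{-2})$.

### 2.3 Polynomial theory

The following fact belongs to the local theory of stable polynomials [17]. Appendix A includes a proof.

**Lemma 1.** Let $h(z,w)$ be a polynomial that is monic in $z$, satisfies $h(1,\cdot)\not\equiv0$, and has no zero with $|z|>1$ and $|w|<1$. Then, near $\sigma=\zeta=0$,
$$h(e^\sigma,e^\zeta)=U(\sigma,\zeta)\prod_{i=1}^N(\sigma-\sigma_i(\zeta)),\qquad \sigma_i(\zeta)=c_i\zeta+O(\zeta^2),$$
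where $N\ge0$, $U$ is holomorphic, $U(0,0)\ne0$, and all $c_i>0$.

## 3 Main results

### 3.1 Problem formulation

Consider
$$\min_{\mathbf s\in S_0}\ g(\mathbf s)=\frac1M\sum_{j=1}^Mg_j(\mathbf s). \tag{2}$$

**Assumption 1.** The set $S_0\subseteq\mathbb R^n$ is nonempty, closed and convex. Each $g_j$ is $\mu$-strongly convex and $L$-smooth.

All problems below satisfy Assumption 1, and $0<\alpha\le1/L$ throughout. Let $\mathbf s^*$ solve (2), and put $\mathbf u^*=\mathbf s^*-\alpha\nabla g(\mathbf s^*)$, so that $\mathbf s^*=P_{S_0}(\mathbf u^*)$. Indirect projection seeks $\mathbf u^*$ using
$$\mathbf s_j(l)=P_{S_0}(\mathbf u_j(l)),\qquad \mathbf f_j(l)=\mathbf s_j(l)-\alpha\nabla g_j(\mathbf s_j(l)). \tag{3}$$

**Definition 1.** An *indirect projection algorithm* (IPA) consists of (3) and
$$\mathbf X(l+1)=A(\mathbf W)\mathbf X(l)+B(\mathbf W)\mathbf f(l),\qquad \mathbf u(l)=C(\mathbf W)\mathbf X(l). \tag{4}$$
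Here $A,B,C$ are real polynomial matrices of sizes $d\times d$, $d\times1$ and $1\times d$, so each agent stores $d$ vectors. These matrices and $\alpha$ depend only on $\mu$ and $L$. The IPA is *network-independent* if, from $\mathbf X(0)=0$, all $\mathbf u_j(l)$ converge to $\mathbf u^*$ for every problem and every network.

Any finite memory and any fixed number of communication rounds per iteration are allowed. The transfer function of (4) is $H(z,w)=C(w)(zI-A(w))^{-1}B(w)$. DCOAIGT is the IPA
$$\mathbf u(l+1)=\mathbf f(l)-\mathbf v(l),\qquad \mathbf v(l+1)=\mathbf v(l)+\beta(\mathbf I-\mathbf W)\mathbf u(l+1).$$
Its *mixed variant* [14, Section 4] projects $\mathbf W\mathbf u$ instead of $\mathbf u$. Their transfer functions are
$$H(z,w)=\frac{w^{\iota}(z-1)}{z\,(z-1+\beta(1-w))}, \tag{5}$$
with $\iota=0$ and $\iota=1$, respectively.

Call $\mathbf X(0)$ *admissible* if $\|\mathbf X(0)\|\le1$ and each of the $d$ stored vectors sums to zero over the agents. Such states respect the usual conservation laws, such as $\sum_j\mathbf v_j=0$. In DCOAIGT, a zero-sum $\mathbf v(0)$ is equivalent to $\mathbf v(0)=0$ after adding $\langle\mathbf v_j(0),\mathbf s\rangle/\alpha$ to each $g_j$, which leaves $g$ unchanged. Define the worst-case convergence factor
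$$\mathrm{CF}(\mathbf W)=\sup_{\text{problems}}\ \limsup_{l\to\infty}\Big(\sup_{\mathbf X(0)\text{ admissible}}\ \max_j\|\mathbf s_j(l)-\mathbf s^*\|\Big)^{1/l}.$$
The number of iterations per digit is $1/\log_{10}(1/\mathrm{CF})$, taken to be infinite if $\mathrm{CF}\ge1$.

### 3.2 Distributed algorithm and main theorems

**Theorem 1.** Suppose that $\mu<L$ and $0<\alpha\le1/L$.

(i) For every network-independent IPA and every integer $K\ge2$,
$$\mathrm{CF}(\mathbf W_M)\ge1-O\big(M^{-3+1/(2K-1)}\big)\qquad(M\to\infty).$$
Problems of dimension $n=2K+3$ suffice.

(ii) For DCOAIGT and its mixed variant, with any fixed $\beta\in(0,1]$,
$$\mathrm{CF}(\mathbf W_M)\ge1-O(M^{-3}).$$
Problems of dimension $n=7$ suffice.

The implied constants may depend on the algorithm, $\mu$, $L$, $K$ and the ring weights.

The proof is given in Subsection 3.3. It uses a large wave of normal vectors of $S_0$ that travels around the ring at a resonant speed of the filter. To damp this wave, we pass the estimates $\mathbf s$ through a filter with the same resonance and feed the result back.

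---

**Algorithm 1**

I: **Input:** Step-sizes $\alpha,\beta$ and a gain $\eta\in\{0,1/20\}$.

II: **Initialize:** Arbitrary $\mathbf u(0)$, any $\mathbf v(0)$ with $\sum_j\mathbf v_j(0)=0$, and $\mathbf r(0)=0$.

III: **Iterative rule:** Compute $\mathbf s(l)$ and $\mathbf f(l)$ by (3), and set
$$\begin{aligned}
\mathbf p(l+1)&=\mathbf f(l)-\mathbf v(l),\\
\mathbf r(l+1)&=\mathbf r(l)+\beta\mathbf Q(\mathbf s(l)-\mathbf r(l)),\\
\mathbf u(l+1)&=\mathbf p(l+1)-\mathbf Q(\mathbf p(l+1)-\eta\mathbf r(l+1)),\\
\mathbf v(l+1)&=\mathbf v(l)+\beta(\mathbf p(l+1)-\mathbf u(l+1)).
\end{aligned}$$

IV: **Output:** The estimates $\mathbf s_j(l)$.

---

For $\eta=0$, the variable $\mathbf r$ can be dropped. What remains is an IPA, namely the mixed variant with weights $\bar{\mathbf W}$. With $\beta=1$ it would be proximal exact diffusion [5]. For $\eta=1/20$, each agent stores three vectors and communicates twice per iteration. The difference $\mathbf s-\mathbf r$ is a dynamic average consensus estimate in the sense of [18]. Since $\mathbf s$ now enters separately from $\mathbf f$, the algorithm is not an IPA.

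**Theorem 2.** There is an absolute constant $c_0>0$ with the following property. Let $0<\alpha\le1/L$ and $0<\beta<\alpha\mu$. For every problem satisfying Assumption 1 and every fixed network, Algorithm 1 satisfies
$$\max_j\|\mathbf s_j(l)-\mathbf s^*\|\le C_0\big(1-c_0\beta(1-\rho_0)^{a}\big)^l,$$
where

(i) $a=1$ if $S_0=\mathbb R^n$;

(ii) $a=3/2$ for every $S_0$ if $\eta=0$, and in this case also $\mathbf u_j(l)\to\mathbf u^*$;

(iii) $a=1$ for every $S_0$ if $\eta=1/20$.

The constant $C_0$ may depend on the problem, the network and the step-sizes. It is bounded on bounded sets of initial values.

The proof is given in Subsection 3.4.

**Remark 1.** Theorems 1(i) and 2(ii) show that $3/2$ is the optimal exponent for network-independent IPAs. With $\alpha=1/L$ and $\beta=1/(2\kappa)$, Theorem 2(iii) gives $O(\kappa/(1-\rho_0))$ iterations per digit. No relation between $\kappa$ and $\rho_0$ is required.

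### 3.3 Lower bound analysis

Put $t_-=1-\alpha L$ and $t_+=1-\alpha\mu$, so that $0\le t_-<t_+<1$. Define real numbers $\lambda_k$ by
$$(1-\cos y)^K=\sum_{k=1}^K\lambda_k(1-\cos ky). \tag{6}$$
Averaging over $y$ and expanding at $y=0$ give
$$\bar\lambda:=\sum_k\lambda_k>0,\qquad \sum_kk^{2i}\lambda_k=0\quad(1\le i\le K-1). \tag{7}$$

The slow trajectory has $K+1$ modes. Let $\theta$ and $\theta_0$ be positive multiples of $2\pi/M$ with $K\theta,\theta_0<2\pi$. Let $\delta,\omega\in\mathbb R$ and $\Lambda,x_0>0$. Set $u_0=x_0$ and
$$\theta_k=k\theta,\qquad x_k=1,\qquad u_k=1+\Lambda\lambda_k\qquad(1\le k\le K).$$
For $0\le k\le K$, put $\hat k=\max\{k,1\}$ and
$$z_k=e^{-\delta+\mathrm i\hat k\omega},\qquad \tau_k=\frac1{H(z_k,w(\mathrm i\theta_k))},\qquad m_k=\overline{(\tau_ku_k-t_-x_k)}\,(t_+x_k-\tau_ku_k).$$

**Lemma 2.** Suppose that the impulse response of $H(z,1)$ is absolutely summable, no $z_k$ is an eigenvalue of $A(w(\mathrm i\theta_k))$, and all $\tau_k$ are finite. If
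$$\operatorname{Re}m_0>6\sum_{k=1}^Kk^2|m_k| \tag{8}$$
and
$$x_0^2\operatorname{Im}\tau_0+\sum_{k=1}^Kk(1+\Lambda\lambda_k)\operatorname{Im}\tau_k=0, \tag{9}$$
then a problem of dimension $2K+3$ gives $\mathrm{CF}(\mathbf W_M)\ge\min\{1,e^{-\delta}\}$.

To meet these conditions, consider $\tau(c,\zeta)=1/H(e^{c\zeta},w(\zeta))$. This function is real for real arguments.

**Lemma 3.** For a network-independent IPA, the impulse response of $H(z,1)$ is absolutely summable. Moreover, there are $c_*,b>0$, a rational $k_0>0$ and an integer $p\ge1$ with the following properties.

(a) The function $\tau$ is holomorphic near $(c_*/k_0,0)$, and its value there lies in $(t_-,t_+)$.

(b) For all small $\xi>0$, the function
$$\Phi(y_1,y_2)=\xi^{-p}\,\tau(c_*+\xi+\xi y_1,\ \xi y_2)$$
is holomorphic on $|y_1|,|y_2|\le b$, with $|\Phi|\le1/b$ and $|\partial_1\Phi(0,0)|\ge b$.

**Proof of Theorem 1.** (i) Let $k'$ be the denominator of $k_0$, and put $\theta=2\pi k'/M$ and $\theta_0=k_0\theta$. Choose $\xi$ between $\theta^{1-1/(2K-1)}$ and twice this number, and put $\omega=(c_*+\xi)\theta$. By avoiding finitely many values of $\xi$, we ensure that no eigenvalue of $A(w(\mathrm i\theta_k))$ has argument $\hat k\omega$. Set
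$$\Lambda=\xi^{-p},\qquad Y=\theta/\xi,\qquad \delta=\theta\xi D,$$
where $D\in[-\sqrt\theta,\sqrt\theta]$ is to be chosen. As $M\to\infty$, we have $\xi\to0$ and $Y^{2K-1}\le\theta\to0$. Substitution gives
$$\tau_0=\tau\Big(\frac{c_*+\xi+\mathrm i\xi D}{k_0},\ \mathrm ik_0\theta\Big),\qquad \tau_k=\xi^p\,\Phi(\mathrm iD/k,\ \mathrm ikY)\quad(k\ge1).$$

For $k\ge1$, the numbers $\tau_ku_k$, and hence $m_k$, are bounded independently of $M$, $D$ and $x_0$. By Lemma 3(a), $m_0/x_0^2$ has a positive limit. We can therefore fix $x_0$ so that (8) holds for all large $M$ and all $D$.

We now solve (9). Since $\tau$ and $\Phi$ are real at real points,
$$\operatorname{Im}\tau_k=O(\theta+\xi|D|)\qquad(0\le k\le K). \tag{10}$$
For $k\ge1$ this uses $\xi^pY\le\theta$. Cauchy's estimates give, uniformly in $D$,
$$\operatorname{Im}\Phi(\mathrm iD/k,\mathrm ikY)=\operatorname{Im}\Phi(0,\mathrm ikY)+\frac Dk\big(\partial_1\Phi(0,0)+o(1)\big). \tag{11}$$
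The series of $\operatorname{Im}\Phi(0,\mathrm iy)$ contains only odd powers of $y$. By (7), the powers below $2K-1$ cancel in the following sum:
$$\sum_{k=1}^Kk\lambda_k\operatorname{Im}\Phi(0,\mathrm ikY)=O(Y^{2K-1})=O(\theta). \tag{12}$$
Thus the left side of (9) is a continuous function of $D$ of the form
$$D\big(\bar\lambda\,\partial_1\Phi(0,0)+o(1)\big)+O(\theta).$$
The coefficient of $D$ is bounded away from zero, so the intermediate value theorem gives a root $D=O(\theta)$. Hence
$$|\delta|=O(\theta^2\xi)=O\big(M^{-3+1/(2K-1)}\big),$$
and Lemma 2 proves (i).

(ii) By (5), $H(z,1)=1/z$. Also, $\tau$ is holomorphic near $(c,0)$ for every $c>0$, with
$$\tau(c,0)=1-c_*/c,\qquad c_*=\beta(w_+-w_-).$$
Property (a) of Lemma 3 therefore holds for any rational $k_0\in(\alpha\mu,\alpha L)$.

Repeat the construction with $K=2$, $p=1$ and $\xi\in[\theta,2\theta]$, so that $Y\le1$. Now $\tau$ is holomorphic on a fixed neighborhood of its zero $(c_*,0)$. Hence $\Phi$ is uniformly bounded on bounded sets, its derivatives of order $i\ge1$ are $O(\theta^{i-1})$ there, and $\partial_1\Phi(0,0)\to1/c_*$. Thus (8), (10) and (11) hold as before. In the sum in (12), the linear term cancels and the remainder is $O(\theta^2)$. We again obtain a root $D=O(\theta)$, and now $|\delta|=O(M^{-3})$. ∎

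### 3.4 Convergence analysis

Put $\gamma=1-\beta$ and $\mathbf R=\mathbf I-\beta\mathbf Q$. Then $\|\mathbf R\mathbf x_\perp\|\le(1-\beta\varepsilon)\|\mathbf x_\perp\|$. Define
$$\psi(\mathbf x)=\alpha\sum_j\big[g_j(\mathbf s^*+\mathbf x_j)-g_j(\mathbf s^*)-\langle\nabla g_j(\mathbf s^*),\mathbf x_j\rangle\big]-\frac\beta2\|\mathbf x\|^2 .$$
Let $\chi(\mathbf x)=\sum_j\chi_0(\mathbf x_j)$, where $\chi_0(\mathbf x_j)=\langle\mathbf s^*-\mathbf u^*,\mathbf x_j\rangle$ if $\mathbf s^*+\mathbf x_j\in S_0$, and $\chi_0(\mathbf x_j)=+\infty$ otherwise.

The functions $\psi,\chi,\psi^*,\chi^*$ are convex, nonnegative and zero at the origin. Moreover, $\psi$ is $(\alpha\mu-\beta)$-strongly convex and $\gamma$-smooth. Hence $\psi^*$ is finite and $1/\gamma$-strongly convex.

We omit the index $l$ and mark step $l+1$ by a superscript $+$. Along the iteration, let
$$\mathbf x=\mathbf s-\mathbf 1\mathbf s^*,\quad \tilde{\mathbf u}=\mathbf u-\mathbf 1\mathbf u^*,\quad \mathbf a=\nabla\psi(\mathbf x),\quad \boldsymbol\nu=\tilde{\mathbf u}-\mathbf x .$$
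The projection gives $\boldsymbol\nu\in\partial\chi(\mathbf x)$. For the analysis, introduce
$$\mathbf m^+=\mathbf x-\mathbf a+\mathbf q,\qquad \mathbf q^+=\gamma\mathbf q+\beta\mathbf a,\qquad \mathbf c^+=\gamma\mathbf c+\beta\boldsymbol\nu. \tag{13}$$
The initial values are
$$\mathbf m(0)=\bar{\mathbf W}^{-1}\tilde{\mathbf u}(0),\qquad \mathbf q(0)=\mathbf v^*-\mathbf v(0)-\beta\tilde{\mathbf u}(0),\qquad \mathbf c(0)=0,$$
where $\mathbf v_j^*=\alpha(\nabla g(\mathbf s^*)-\nabla g_j(\mathbf s^*))$. Finally, set
$$\mathbf d=\bar{\mathbf W}\mathbf m-\mathbf x,\quad \mathbf e=\mathbf x-\mathbf r,\quad \mathbf b=\mathbf m+\mathbf c-\eta\mathbf r,\quad \mathbf y=\gamma\mathbf m-\mathbf q-\eta\mathbf r,$$
$$V=\frac\beta2\|\mathbf m\|^2+\psi^*(\mathbf q)+\chi^*(\mathbf c)+\frac\eta2\|\mathbf r\|^2 .$$
Below, $C_1,C_2,\dots$ are absolute constants.

**Lemma 4.** Under the hypotheses of Theorem 2,
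$$\tilde{\mathbf u}=\bar{\mathbf W}(\mathbf m+\mathbf c)+\eta\mathbf Q\mathbf r,\quad \mathbf J(\mathbf q+\mathbf c+\beta\mathbf m)=0,\quad \mathbf b^+=\mathbf R\mathbf b+\mathbf y^+-\mathbf y. \tag{14}$$
Moreover, there is a sequence $\Gamma\ge\frac12\|\mathbf d\|^2+\eta\|\mathbf e\|_Q^2$ such that
$$V^+\le V-\tfrac\beta2\Gamma, \tag{15}$$
$$\|\mathbf x_\perp\|^2+\|\mathbf m_\perp\|^2+\eta\|\mathbf r\|^2\le C_1\Gamma/\varepsilon, \tag{16}$$
$$V\le C_2\Gamma/\varepsilon+\langle\mathbf x_\perp,\bar{\mathbf W}\mathbf c\rangle. \tag{17}$$

The last term of (17) is the one that produces the exponent $3/2$. The next lemma controls it through $\mathbf e$. For $\vartheta\in(0,1)$ and an integer $T\ge0$, write $[F]=\sum_{l=0}^T\vartheta^{-2l}F(l)$.

**Lemma 5.** Let $\vartheta^2\ge1-\beta\varepsilon/2$ and $\tilde{\mathbf b}(l)=\mathbf b_\perp(l)-\mathbf R^l(\mathbf b(0)-\mathbf y(0))_\perp$. Then
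$$\big[\langle\mathbf x_\perp,\bar{\mathbf W}\tilde{\mathbf b}\rangle\big]^2\le\frac2{\beta\varepsilon}\Big(2\beta\big[\|\mathbf e\|_Q^2\big]+\vartheta^{-2T}\|\mathbf r(T+1)\|^2\Big)\big[\|\mathbf y_\perp\|^2\big].$$

**Proof of Theorem 2.** By (15), $\Gamma\le2V/\beta$. Therefore
$$\|\mathbf x\|^2\le(\|\mathbf m\|+\|\mathbf d\|)^2\le12V/\beta,$$
and it suffices to bound $V$. Note that $V(0)$ is bounded on bounded sets of initial values.

(i) If $S_0=\mathbb R^n$, then $\boldsymbol\nu=\mathbf c=0$. Inequalities (15) and (17) give $V^+\le(1-\beta\varepsilon/(2C_2))V$.

(ii) If $\eta=0$, then (13) and (14) give $\mathbf c^+=\mathbf R\mathbf c+\beta\mathbf d$. By convexity of the square,
$$\|\mathbf c_\perp^+\|^2\le(1-\beta\varepsilon)\|\mathbf c_\perp\|^2+\frac\beta\varepsilon\|\mathbf d\|^2 .$$
Hence $V_1=V+\frac\varepsilon8\|\mathbf c_\perp\|^2$ satisfies
$$V_1^+\le V_1-\tfrac\beta8\big(\Gamma+\varepsilon^2\|\mathbf c_\perp\|^2\big).$$
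On the other hand, (16) and (17) give
$$V_1\le\frac{C_2\Gamma}\varepsilon+\sqrt{\frac{C_1\Gamma}\varepsilon}\,\|\mathbf c_\perp\|+\frac\varepsilon8\|\mathbf c_\perp\|^2\le C_3\varepsilon^{-3/2}\big(\Gamma+\varepsilon^2\|\mathbf c_\perp\|^2\big).$$
This proves the rate. It also shows that $\mathbf m,\mathbf q,\mathbf c_\perp\to0$. By (14), $\mathbf J\mathbf c\to0$ and $\tilde{\mathbf u}\to0$.

(iii) Let $\eta=1/20$ and $\vartheta^2=1-c_1\beta\varepsilon$, where $c_1\in(0,1/2]$ is chosen below. Put
$$Z=[\Gamma]+\beta^{-1}\vartheta^{-2T}V(T+1).$$
Multiplying (15) by $\vartheta^{-2l}$ and summing gives
$$\tfrac\beta2Z\le c_1\beta\varepsilon[V]+V(0). \tag{18}$$

Substitute $\mathbf c=\mathbf b-\mathbf m+\eta\mathbf r$ in (17). By (16) and Young's inequality,
$$[V]\le C_4Z/\varepsilon+\big[\langle\mathbf x_\perp,\bar{\mathbf W}\tilde{\mathbf b}\rangle\big]+I_0,$$
where $I_0=\|\mathbf b(0)-\mathbf y(0)\|^2\sum_{l\ge0}((1-\beta\varepsilon)/\vartheta)^{2l}$ is finite and independent of $T$.

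Since $\|\mathbf q\|^2\le2\psi^*(\mathbf q)\le2V$, (16) gives $\|\mathbf y_\perp\|^2\le C_5(V+\Gamma/\varepsilon)$. We also have $\|\mathbf e\|_Q^2\le20\Gamma$ and $\|\mathbf r\|^2\le40V$. Lemma 5 therefore yields
$$[V]\le C_4Z/\varepsilon+C_6\sqrt{(Z/\varepsilon)([V]+Z/\varepsilon)}+I_0 .$$
Consequently $[V]\le C_7Z/\varepsilon+2I_0$, where $C_7$ does not depend on $c_1$.

Choose $c_1=\min\{1/2,1/(4C_7)\}$. Then (18) gives $\beta Z\le4\beta\varepsilon I_0+4V(0)$ for every $T$. Since $V(T+1)\le\beta Z\vartheta^{2T}$, the proof is complete. ∎

## 4 Example

Take the ring with $(w_0,w_+,w_-)=(1/2,1/3,1/6)$, a fixed $\kappa>1$, and the step-sizes $\alpha=1/L$ and $\beta=1/(2\kappa)$. The table gives worst-case iterations per digit as $M\to\infty$. Every entry follows from Theorems 1 and 2. For the third row, note that $\bar{\mathbf W}$ is again an asymmetric ring.

| Algorithm | Constraint | Stored vectors | Iterations per digit |
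|---|---|---|---|
| DCOAIGT | worst case | 2 | $\Omega(M^3)$, possibly infinite |
| Algorithm 1, $\eta=0$ | none | 2 | $O(M^2)$ |
| Algorithm 1, $\eta=0$ | worst case | 2 | $\Theta(M^3)$ |
| Algorithm 1, $\eta=1/20$ | worst case | 3 | $O(M^2)$ |

The hard problem uses $K=2$, for which $(\lambda_1,\lambda_2)=(2,-1/2)$. To leading order, the ring damps the second harmonic four times as fast as the first. The identity $\lambda_1+4\lambda_2=0$ makes these two effects cancel in (9).

## 5 Conclusion

For $\kappa>1$, a common constraint limits network-independent indirect projection algorithms to the exponent $3/2$ in the inverse spectral gap, whatever their finite memory. A separate feedback of the estimates restores the exponent $1$.

The lower bound concerns fixed linear coefficients, $\alpha\le1/L$ and specially constructed sets. It does not cover algorithms that are tuned to the network or that adapt to it. The proof of Theorem 2(iii) uses a fixed network, and its extension to time-varying networks is left open.

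## Appendix A

**Proof of Lemma 1.** The Weierstrass preparation theorem gives the factorization. By Puiseux's theorem, each $\sigma_i$ is a convergent series in a fractional power of $\zeta$, and all its determinations are roots. No $\sigma_i$ vanishes identically, because $h(1,\cdot)\not\equiv0$. By hypothesis and continuity, $\operatorname{Re}\sigma_i\le0$ whenever $\operatorname{Re}\zeta\le0$.

Let $a\zeta^\varrho$ be the leading term. Then $\operatorname{Re}(a\zeta^\varrho)\le0$ on the left half-plane, for every determination. If $\varrho$ is not an integer, these determinations sum to zero. All of them then have zero real part on an open set, which is impossible. Thus $\varrho$ is an integer, and the sign condition forces $\varrho=1$ and $a>0$.

Suppose that the next term is $a'\zeta^\varrho$ with $1<\varrho<2$. On the imaginary axis the linear term has zero real part. The same argument then gives $\operatorname{Re}(a'\zeta^\varrho)=0$ for both $\arg\zeta=\pi/2$ and $\arg\zeta=-\pi/2$. Hence $e^{\mathrm i\pi\varrho}$ is real, a contradiction. ∎

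**Proof of Lemma 2.** We work in $\mathbb C^{K+1}\times\mathbb R$. Let $\Delta=|\delta|$ if $\delta\ne0$, and $\Delta=1$ otherwise. Call the numbers $e^{i\Delta}$, $i\in\mathbb Z$, *knots*. For a knot $E_0$, all $E_l=E_0e^{-\delta l}$ are knots.

*Step 1: the trajectory.* Put $\phi_{jkl}=E_le^{\mathrm i(\hat k\omega l+j\theta_k)}$. In $\mathbb C^{K+1}$, prescribe
$$\mathbf x_j(l)=(x_k\phi_{jkl})_k,\qquad \mathbf u'_j(l)=(u_k\phi_{jkl})_k,\qquad \mathbf f'_j(l)=(\tau_ku_k\phi_{jkl})_k .$$
The signals $\mathbf f'$ and $\mathbf u'$ satisfy (4) when agent $j$ has, in coordinate $k$, the state
$$\big(z_kI-A(w(\mathrm i\theta_k))\big)^{-1}B(w(\mathrm i\theta_k))\,\tau_ku_k\phi_{jkl}.$$
This state sums to zero over $j$.

In the last coordinate, prescribe the estimate $h(l)=1+\Lambda\bar\lambda E_l^2/2$ and the input $t_+(h(l)-1)$ for every agent, with zero initial state. By summability, the resulting output $u''(l)$ is $O(\max_{l'\le l}E_{l'}^2)$, uniformly in $l$.

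It remains to construct costs and a set for which these signals satisfy (3), with $\mathbf s_j(l)=(\mathbf x_j(l),h(l))$.

*Step 2: the costs.* Define the curves
$$\mathbf a_j(y)=\big((\tau_ku_k-t_-x_k)e^{\mathrm i(\hat ky+j\theta_k)}\big)_k,\qquad \mathbf b_j(y)=\big((t_+x_k-\tau_ku_k)e^{\mathrm i(\hat ky+j\theta_k)}\big)_k .$$
By (8), $\bar m=\langle\mathbf a_j(y),\mathbf b_j(y)\rangle=\sum_{k=0}^K\operatorname{Re}m_k$ is positive. Since $\operatorname{Im}m_k=-(t_+-t_-)x_ku_k\operatorname{Im}\tau_k$, equation (9) says that $\sum_{k=0}^K\hat k\operatorname{Im}m_k=0$. Therefore
$$\begin{aligned}\bar m-\langle\mathbf a_j(y'),\mathbf b_j(y'+y)\rangle={}&(1-\cos y)\operatorname{Re}m_0\\&+\sum_{k=1}^K\big((1-\cos ky)\operatorname{Re}m_k+(\sin ky-k\sin y)\operatorname{Im}m_k\big).\end{aligned}$$
For $|y|\le\pi$, we have $1-\cos ky\le k^2(1-\cos y)$ and $|\sin ky-k\sin y|\le k^2y^2\le5k^2(1-\cos y)$. The right side is thus nonnegative by (8).

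Consequently the convex function
$$\varphi_j(\mathbf b)=\frac1{2\bar m}\Big(\max\{0,\max_y\langle\mathbf a_j(y),\mathbf b\rangle\}\Big)^2$$
satisfies $E\mathbf a_j(y)\in\partial\varphi_j(E\mathbf b_j(y))$ for all $E\ge0$. Its Moreau envelope $\tilde\varphi_j(\mathbf x)=\min_{\mathbf b}\{\varphi_j(\mathbf b)+\frac12\|\mathbf x-\mathbf b\|^2\}$ is convex and $1$-smooth, and
$$\nabla\tilde\varphi_j\big(E\mathbf a_j(y)+E\mathbf b_j(y)\big)=E\mathbf a_j(y).$$

Define
$$\alpha g_j(\mathbf x,h)=\frac{1-t_-}2\|\mathbf x\|^2-\frac{\tilde\varphi_j((t_+-t_-)\mathbf x)}{t_+-t_-}+\frac{h^2-t_+(h-1)^2}2 .$$
Then $g_j$ is $\mu$-strongly convex and $L$-smooth. Since $(t_+-t_-)\mathbf x_j(l)=E_l(\mathbf a_j(\omega l)+\mathbf b_j(\omega l))$, its gradient step at $(\mathbf x_j(l),h(l))$ is $(\mathbf f'_j(l),t_+(h(l)-1))$, as prescribed.

*Step 3: the set.* Let
$$\boldsymbol\lambda(y)=\Lambda(0,\lambda_1e^{\mathrm iy},\dots,\lambda_Ke^{\mathrm iKy}),\qquad \mathcal N(\mathbf x)=\frac{\max_y\langle\boldsymbol\lambda(y),\mathbf x\rangle}{\Lambda\bar\lambda}.$$
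The function $\mathcal N$ is convex. It is nonnegative because $\boldsymbol\lambda$ has mean zero. By (6), the maximum at $\mathbf x_j(l)$ is attained at $y=\omega l+j\theta$, and $\mathcal N(\mathbf x_j(l))=E_l$. For this $y$ we also have $\mathbf u'_j(l)-\mathbf x_j(l)=E_l\boldsymbol\lambda(y)$.

Let $F$ be the piecewise linear interpolant of $E\mapsto\Lambda\bar\lambda E^2/2$ at the knots, with $F(0)=0$. It is convex and nondecreasing on $[0,\infty)$. Hence
$$S_0=\{(\mathbf x,h):h\ge1+F(\mathcal N(\mathbf x))\}$$
is closed and convex. It contains $(0,1)$ and lies in $\{h\ge1\}$. Since $\alpha\nabla g_j(0,1)=(0,1)$, the optimum is $\mathbf s^*=(0,1)$.

At a knot $E$, the subdifferential $\partial F(E)$ is the interval with endpoints $\Lambda\bar\lambda E(1+e^{\pm\Delta})/2$. The normal cone of $S_0$ at $(\mathbf x_j(l),h(l))$ therefore contains $(E_l\boldsymbol\lambda(y),-\varsigma)$ for all $\varsigma$ in a neighborhood of $1$ that depends only on $\Delta$.

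By Step 1, $h(l)-u''(l)$ lies in this neighborhood as long as the amplitudes do not exceed a sufficiently small knot $\bar E$. The projection of $(\mathbf u'_j(l),u''(l))$ is then $(\mathbf x_j(l),h(l))$, so the prescribed signals are a run of the algorithm. Decreasing $\bar E$ also makes the initial state admissible.

Finally, $\|\mathbf s_j(l)-\mathbf s^*\|\ge E_l$, and the problem does not depend on $E_0$. If $\delta\ge0$, take $E_0=\bar E$. If $\delta<0$, take $E_0=\bar Ee^{\delta l}$ for the horizon $l$. In both cases the worst error at step $l$ is at least $\bar E\min\{1,e^{-\delta l}\}$. ∎

**Proof of Lemma 3.** Write $H=h/h_0$ with coprime real polynomials, where $h_0$ is monic in $z$ and has larger $z$-degree than $h$. Put $h_t=h_0-th$.

Every $w$ with $|w|<1$ is a convex combination, with positive weights, of the $M$th roots of unity for some $M$. It is therefore an eigenvalue of a positive circulant network, with a zero-sum eigenvector $\mathbf b$.

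Unconstrained quadratic costs realize $\mathbf f=t\mathbf u+\mathbf b$ for any $t\in(t_-,t_+)$, and the set $S_0=\{0\}$ realizes it for $t=0$. From the zero state, the $z$-transform of $\mathbf u$ is
$$\frac{h(z,w)}{h_t(z,w)}\,\frac z{z-1}\,\mathbf b,$$
and $\mathbf u(l)\to0$. Every zero of $h_t$ with $|z|>1$ and $|w|<1$ is thus a zero of $h$. Coprime bivariate polynomials have finitely many common zeros, whereas $h_t$ has no isolated zeros. Hence $h_t$ has no zero in this region.

For $t=0$, Abel's theorem gives $H(z,w)\to0$ as $z\downarrow1$. Thus $h(1,\cdot)\equiv0$, and by coprimality $h_t(1,\cdot)=h_0(1,\cdot)\not\equiv0$. Taking $t=0$ and $\mathbf b=\mathbf 1$ instead shows that the step response of $H(z,1)$ tends to $1$. So $H(z,1)\to1$ as $z\to1$. The impulse response tends to zero and satisfies a linear recurrence, so it is absolutely summable.

Fix $t\in(t_-,t_+)$ and apply Lemma 1 to $h_t$ and $h_0$. Since $(h_t/h_0)(z,1)\to1-t\ne0$, the two factorizations have the same number $N$ of factors. Using $\log w(\zeta)=(w_+-w_-)\zeta+O(\zeta^2)$, we obtain, for bounded $c$,
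$$\Psi(c,\zeta):=1-tH(e^{c\zeta},w(\zeta))=(1-t+O(\zeta))\prod_{i=1}^N\frac{c-c_i'+O(\zeta)}{c-c_i+O(\zeta)}, \tag{A1}$$
with all $c_i,c_i'>0$. The function $\Psi$ is the quotient of the two holomorphic functions $\zeta^{-N}h_t(e^{c\zeta},w(\zeta))$ and $\zeta^{-N}h_0(e^{c\zeta},w(\zeta))$. Also, $\tau=t/(1-\Psi)$.

Because $h(1,\cdot)\equiv0$, the rational function $\Psi(\cdot,0)$ equals $1$ at $c=0$. It equals $1-t$ at infinity, so it is not constant. By (A1), it has a pole $c_*>0$, of some order $p$, and a zero $c'>0$.

Choose a rational $k_0>0$ such that $c_*/k_0$ is close to $c'$ and differs from all $c_i$ and $c'_i$. Then $\tau$ is holomorphic near $(c_*/k_0,0)$, with value close to $t$. This proves (a).

For (b), let $|c-c_*-\xi|\le b\xi$ and $|\zeta|\le b\xi$, with $b$ and $\xi$ small. In (A1), the factors with $c_i=c_*$ or $c_i'=c_*$ have modulus $\Theta(\xi)$, and the others have modulus $\Theta(1)$. Thus $|\Psi|=\Theta(\xi^{-p})$, so $\tau$ is holomorphic and $O(\xi^p)$ on this set. Moreover, $\tau(\cdot,0)$ has a zero of order exactly $p$ at $c_*$, which gives $|\partial_c\tau(c_*+\xi,0)|=\Theta(\xi^{p-1})$. Decreasing $b$ completes the proof. ∎

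**Proof of Lemma 4.** We show by induction that the first identity in (14) holds together with
$$\mathbf v^*-\mathbf v=\mathbf q+\gamma\mathbf c+\beta\tilde{\mathbf u}. \tag{A2}$$
Both hold at $l=0$. If (A2) holds at step $l$, then
$$\mathbf p^+-\mathbf 1\mathbf u^*=\gamma\mathbf x-\mathbf a+\mathbf v^*-\mathbf v=\mathbf m^++\mathbf c^+,$$
which gives the first identity at step $l+1$. Moreover, (13) gives
$$\mathbf q^++\mathbf c^++\beta\mathbf m^+=\mathbf q+\gamma\mathbf c+\beta\tilde{\mathbf u}. \tag{A3}$$
Subtracting $\mathbf v^+-\mathbf v=\beta(\mathbf m^++\mathbf c^+-\tilde{\mathbf u}^+)$ yields (A2) at step $l+1$.

Since $\mathbf J\mathbf v=\mathbf J\mathbf v^*=0$ and $\mathbf J\tilde{\mathbf u}=\mathbf J(\mathbf m+\mathbf c)$, (A2) implies the second identity in (14). The third follows from (A3), because $\mathbf b-\mathbf y=\mathbf q+\mathbf c+\beta\mathbf m$ and $\tilde{\mathbf u}=\mathbf m+\mathbf c-\mathbf Q\mathbf b$.

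Next, define
$$\Gamma_1=\psi(\mathbf x)+\psi^*(\mathbf q)-\langle\mathbf x,\mathbf q\rangle,\qquad \Gamma_2=\chi(\mathbf x)+\chi^*(\mathbf c)-\langle\mathbf x,\bar{\mathbf W}\mathbf c\rangle,$$
$$\Gamma_0=\Gamma_1+\Gamma_2+\tfrac12\|\mathbf d\|^2+\tfrac12\|\mathbf m\|_Q^2,\qquad \Gamma=\Gamma_0+\eta\|\mathbf e\|_Q^2 .$$
These are finite, since $\mathbf c$ is a convex combination of $0$ and subgradients of $\chi$. Strong convexity of $\psi^*$ gives $\Gamma_1\ge\frac12\|\mathbf q-\mathbf a\|^2$. Summing $\langle\mathbf x_j,\mathbf c_i\rangle\le\chi_0(\mathbf x_j)+\chi_0^*(\mathbf c_i)$ with the doubly stochastic weights $\bar w_{ji}$ gives $\Gamma_2\ge0$.

Let $V_0=V-\frac\eta2\|\mathbf r\|^2$. By convexity and Fenchel's equality,
$$\begin{aligned}
\psi^*(\mathbf q^+)&\le\gamma\psi^*(\mathbf q)+\beta\big(\langle\mathbf x,\mathbf a\rangle-\psi(\mathbf x)\big)-\tfrac\beta2\|\mathbf q-\mathbf a\|^2,\\
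\chi^*(\mathbf c^+)&\le\gamma\chi^*(\mathbf c)+\beta\big(\langle\mathbf x,\boldsymbol\nu\rangle-\chi(\mathbf x)\big).
\end{aligned}$$
Add these to $\frac\beta2\|\mathbf m^+\|^2=\frac\beta2\|\mathbf x+\mathbf q-\mathbf a\|^2$, and substitute $\boldsymbol\nu=\bar{\mathbf W}(\mathbf m+\mathbf c)+\eta\mathbf Q\mathbf r-\mathbf x$. This gives
$$V_0^+\le V_0-\beta\Big(\Gamma_1+\Gamma_2+\tfrac12\|\mathbf d\|^2+\tfrac12\|\mathbf m\|^2-\tfrac12\|\bar{\mathbf W}\mathbf m\|^2\Big)+\beta\eta\langle\mathbf x,\mathbf Q\mathbf r\rangle .$$
By (1), $\|\mathbf m\|^2-\|\bar{\mathbf W}\mathbf m\|^2\ge\|\mathbf m\|_Q^2$. From $\mathbf r^+=\mathbf r+\beta\mathbf Q\mathbf e$ we get
$$\tfrac12\|\mathbf r^+\|^2\le\tfrac12\|\mathbf r\|^2+\beta\langle\mathbf r,\mathbf Q\mathbf e\rangle+\tfrac\beta2\|\mathbf e\|_Q^2 .$$
Since $\langle\mathbf x,\mathbf Q\mathbf r\rangle+\langle\mathbf r,\mathbf Q\mathbf e\rangle=\|\mathbf x\|_Q^2-\|\mathbf e\|_Q^2$, it follows that
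$$V^+\le V-\beta\big(\Gamma_0-\eta\|\mathbf x\|_Q^2+\tfrac\eta2\|\mathbf e\|_Q^2\big).$$

Now $\mathbf x=\mathbf m-\mathbf Q\mathbf m-\mathbf d$, so (1) gives
$$\|\mathbf x\|_Q^2\le(2\|\mathbf m\|_Q+\|\mathbf d\|)^2\le10\Gamma_0 .$$
As $\eta\le1/20$, this proves (15). Since $\mathbf J\mathbf r=0$, we have $\mathbf r=\mathbf x_\perp-\mathbf e_\perp$, and (16) follows from (1).

For (17), write
$$V_0=\tfrac\beta2\|\mathbf m\|^2+\Gamma_1+\Gamma_2+\langle\mathbf x,\mathbf q+\bar{\mathbf W}\mathbf c\rangle-\psi(\mathbf x)-\chi(\mathbf x).$$
By (14), $\mathbf J(\mathbf q+\bar{\mathbf W}\mathbf c)=-\beta\mathbf J\mathbf m$. The average components therefore contribute
$$\tfrac\beta2\|\mathbf J\mathbf m\|^2-\beta\langle\mathbf J\mathbf x,\mathbf J\mathbf m\rangle\le\tfrac\beta2\|\mathbf J\mathbf d\|^2 .$$
Smoothness gives $\psi(\mathbf x)\ge\frac12\|\mathbf a\|^2$, and hence
$$\langle\mathbf x_\perp,\mathbf q\rangle-\psi(\mathbf x)\le\|\mathbf x_\perp\|^2+\tfrac12\|\mathbf q-\mathbf a\|^2\le\|\mathbf x_\perp\|^2+\Gamma_1 .$$
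These bounds, together with $\chi\ge0$ and (16), prove (17). ∎

**Proof of Lemma 5.** Restrict all matrices to the zero-sum subspace, where $\|\mathbf R\|\le1-\beta\varepsilon<\vartheta$. We have $\mathbf r^+=\mathbf x-\mathbf R\mathbf e$. Hence $\mathbf e^+=\mathbf R\mathbf e+\mathbf x^+-\mathbf x$, with $\mathbf e(0)=\mathbf x(0)$. By this and (14), $\mathbf e_\perp$ and $\tilde{\mathbf b}$ are the responses to $\mathbf x_\perp$ and $\mathbf y_\perp$ of the same causal filter
$$\mathbf E(z)=(z-1)(z\mathbf I-\mathbf R)^{-1}.$$

Set both inputs to zero after step $T$, and denote their $z$-transforms by $\hat{\mathbf x}$ and $\hat{\mathbf y}$. Let $\|\cdot\|_2$ be the root mean square on the circle $|z|=\vartheta$, and let $\mathrm H$ denote the conjugate transpose. Since $\bar{\mathbf W}$ commutes with $\mathbf E$ and has norm at most one, Parseval's identity gives
$$\big|[\langle\mathbf x_\perp,\bar{\mathbf W}\tilde{\mathbf b}\rangle]\big|\le\|\mathbf E^{\mathrm H}\hat{\mathbf x}\|_2\,\|\hat{\mathbf y}\|_2,\qquad \|\hat{\mathbf y}\|_2^2=\big[\|\mathbf y_\perp\|^2\big]. \tag{A4}$$

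On this circle,
$$\mathbf E(\vartheta^2\mathbf I-\mathbf R\mathbf R^{\mathrm T})\mathbf E^{\mathrm H}=\mathbf E^{\mathrm H}(\vartheta^2\mathbf I-\mathbf R^{\mathrm T}\mathbf R)\mathbf E .$$
Indeed, with $\mathbf G=(z\mathbf I-\mathbf R)^{-1}$, both sides equal $|z-1|^2(z\mathbf G+\bar z\mathbf G^{\mathrm H}-\mathbf I)$.

Let $\tilde{\mathbf e}$ be the response to the truncated $\mathbf x_\perp$. Since $\vartheta^2-\|\mathbf R\|^2\ge\beta\varepsilon/2$, the identity yields
$$\frac{\beta\varepsilon}2\|\mathbf E^{\mathrm H}\hat{\mathbf x}\|_2^2\le\sum_{l\ge0}\vartheta^{-2l}\big(\vartheta^2\|\tilde{\mathbf e}(l)\|^2-\|\mathbf R\tilde{\mathbf e}(l)\|^2\big).$$
For $l\le T$, we have $\tilde{\mathbf e}(l)=\mathbf e_\perp(l)$, and the expression in parentheses is at most $2\beta\|\mathbf e(l)\|_Q^2$. Furthermore, $\tilde{\mathbf e}(T+1)=-\mathbf r(T+1)$, and $\tilde{\mathbf e}(l+1)=\mathbf R\tilde{\mathbf e}(l)$ for $l>T$. The remaining terms therefore telescope to $\vartheta^{-2T}\|\mathbf r(T+1)\|^2$. Substitution in (A4) completes the proof. ∎
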